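# A Short Proof of GAN Robustness against Dishonest Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Jegelka showed that a GAN with antisymmetric losses recovers the data distribution even when the discriminator's feedback is corrupted, provided that it is honest more than half of the time. We give a short, self-contained proof. A corrupted discriminator is just another discriminator. If the best discriminator scores $M$, then by symmetry none scores below $-M$, so an honest majority keeps the average positive. The perturbations are never examined. The same majority bound also gives the companion theorem for a logarithmic discriminator, and it extends to Lipschitz critics, where the original pointwise argument fails.

## 1 Introduction

In a generative adversarial network (GAN) [4], everything the generator learns about the data passes through the discriminator. Xu, Li and Jegelka [10] asked what happens when an adversary tampers with this feedback. They found that the usual logarithmic objective breaks under arbitrarily rare tampering, and they proposed two frameworks that withstand it. Their main result, Theorem 6 of [10], allows arbitrary perturbations of total probability below $1/2$. Their Theorem 5 keeps the logarithm for the discriminator and restricts the perturbations.

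The original proof first determines the optimal discriminator. It then splits the generator's objective into two parts by pairing each perturbation with an equal weight of honest feedback. Each part is treated separately in each framework, through a case analysis of the sign of its integrand.

We compare the scores of whole discriminators instead. The only property of a perturbed discriminator that the main theorem needs is that it takes values in $[0,1]$.

**Contributions.** (1) We prove the zero-sum case of the main theorem without densities or a formula for the optimal discriminator. (2) We prove both theorems of [10] in full, in one short argument that uses no auxiliary lemmas and covers singular distributions. (3) We extend the argument to Lipschitz critics with real-valued outputs.

**Further Related Work.** The proof in [10] is the closest work, and the only earlier proof of these theorems that we know. Our ingredients are familiar from other settings.

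For a symmetric loss, flipping labels with probability $p$ multiplies the risk by $1-2p$, up to an additive constant [3, 9]. The optimal predictor for such a loss depends only on which class is more likely [2]. Maximizing a difference of expectations over a symmetric function class gives an integral probability metric [6]. For bounded functions this is total variation, as used for GANs in [1, Appendix D]. Thekumparampil et al. [7] use closure of a discriminator class under a noise operator to study noisy labels in conditional GANs. Our majority bound is the elementary estimate for a bounded variable under contamination in the sense of Huber [5].

## 2 The Argument in a Simple Case

The idea is clearest when both players use the same loss, as in the experiments of [10]. Let $P$ be the data distribution and $Q$ the generated distribution. Let $f:[0,1]\to\mathbb R$ be strictly increasing with $f(1-\theta)=-f(\theta)$. Give each discriminator $T$, with values in $[0,1]$, the score
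$$J(T)=\mathbb E_P f(T)-\mathbb E_Q f(T).$$

Let $D$ be a best discriminator and put $M=J(D)$. Since $J(1-T)=-J(T)$, every score lies in $[-M,M]$. Suppose the generator is shown $D$ with probability $h>1/2$, and any other discriminator otherwise. Its expected loss $V$ then satisfies
$$V\ \ge\ hM-(1-h)M\ =\ (2h-1)M. \tag{2.1}$$

If $Q=P$, all scores vanish and $V=0$. If $Q\ne P$, choose an event $A$ with $P(A)>Q(A)$. Then
$$M\ \ge\ J(\mathbf 1_A)=2f(1)\big(P(A)-Q(A)\big)>0.$$
Hence $Q=P$ is the unique minimizer of $V$.

To obtain the full main theorem, it remains only to see that a best discriminator for one such loss is best for all of them.

## 3 GANs with Dishonest Feedback

We recall the model of [10], omitting its differentiability assumptions, which we do not need. All functions are measurable.

### 3.1 Adversaries

**Definition 1 (Adversary).** A *perturbation* is a map $\psi:[0,1]\to[0,1]$. An *adversary* consists of perturbations $\psi_1,\dots,\psi_L$ and probabilities $p_1,\dots,p_L$ summing to one. It replaces the discriminator $D$ by $\psi_i\circ D$ with probability $p_i$.

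**Definition 2 (Mostly Honest Adversary).** Let $h$ be the total probability of the identity perturbation. We call the adversary *mostly honest* when $h>1/2$.

### 3.2 Objectives

Let $P$ and $Q$ be arbitrary probability measures on the data space $\mathcal X$. For a loss $f$ and a function $T:\mathcal X\to[0,1]$, set
$$J_f(T)=\mathbb E_P f(T)+\mathbb E_Q f(1-T).$$
The players have losses $f_D$ and $f_G$. Given $Q$, an *optimal discriminator* $D$ is any maximizer of $J_{f_D}$. The generator minimizes
$$V(Q)=\sum_{i=1}^L p_i\,J_{f_G}(\psi_i\circ D). \tag{3.1}$$

Let $\mathcal H$ be the class of strictly increasing $f:[0,1]\to\mathbb R$ with $f(1-\theta)=-f(\theta)$. Put $\mu=P+Q$ and $\eta=dP/d\mu\in[0,1]$. Then $dQ/d\mu=1-\eta$, so
$$J_f(T)=\int(2\eta-1)\,f(T)\,d\mu\qquad\text{for } f\in\mathcal H. \tag{3.2}$$
Moreover, $Q=P$ exactly when $\eta=1/2$ almost everywhere (a.e.) with respect to $\mu$.

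## 4 Robustness from an Honest Majority

**Framework 1:** $f_D=\log$ and $f_G\in\mathcal H$.

**Theorem 3** ([10, Theorem 5]). *In Framework 1, take a mostly honest adversary each of whose perturbations $\psi$ fixes $1/2$ and is either*

*(a) non-decreasing, or*

*(b) non-increasing, with $\psi(\theta)\ge1-\theta$ for $\theta>1/2$ and $\psi(\theta)\le 1-\theta$ for $\theta<1/2$.*

*Then, for any choice of optimal discriminators, $V(P)=0<V(Q)$ for all $Q\neq P$.*

**Framework 2:** $f_D\in\mathcal H$ and $f_G\in\mathcal H$.

**Theorem 4** ([10, Theorem 6]). *In Framework 2, take any mostly honest adversary. Then, for any choice of optimal discriminators, $V(P)=0<V(Q)$ for all $Q\ne P$.*

In both frameworks, therefore, the optimal generated distribution is the data distribution.

*Proof of Theorems 3 and 4.* Write $J=J_{f_G}$. By (3.2), $V(P)=0$. Now let $Q\ne P$, so that $\mu(\eta\neq 1/2)>0$. It suffices to show that
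$$J(D)>0\qquad\text{and}\qquad J(\psi_i\circ D)\ge-J(D)\ \text{ for all } i, \tag{4.1}$$
because then $V(Q)\ge hJ(D)-(1-h)J(D)>0$.

*Framework 2.* Each $f\in\mathcal H$ increases strictly from $f(0)=-f(1)$ to $f(1)>0$. By (3.2), every $T$ therefore satisfies
$$|J_f(T)|\ \le\ M_f:=f(1)\int|2\eta-1|\,d\mu,$$
and $J_f(T)=M_f$ exactly when $T=\mathbf 1_{\{\eta>1/2\}}$ a.e. on $\{\eta\ne1/2\}$. This condition does not involve $f$. Since $D$ maximizes $J_{f_D}$, it satisfies the condition, and so $J(D)=M_{f_G}>0$. The displayed bound with $f=f_G$ now gives (4.1).

*Framework 1.* The integrand of $J_{\log}$ is $\eta\log t+(1-\eta)\log(1-t)$, evaluated at $t=T(x)$, with $0\log0=0$. Its derivative on $(0,1)$ has the sign of $\eta-t$. It thus has a unique maximum, at $t=\eta$, with value in $[-\log 2,0]$. Hence $D=\eta$ a.e., as in [4]. Since $f_G(\eta)$ has the sign of $2\eta-1$, (3.2) gives $J(D)>0$.

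Each allowed perturbation satisfies
$$(2\theta-1)\big(\psi(\theta)-(1-\theta)\big)\ge0\qquad\text{for all }\theta\in[0,1]. \tag{4.2}$$
This is part of (b). Under (a), it holds because $\psi(\theta)$ lies weakly on the same side of $1/2$ as $\theta$, while $1-\theta$ lies on the other side. As $f_G$ is increasing, (4.2) and (3.2) give $J(\psi\circ D)\ge J(1-D)=-J(D)$. This proves (4.1). $\blacksquare$

**Comparison with the original proof.** Our lower bound $(2h-1)J(D)$ is the term called $V_1$ in [10]. That proof writes out the remainder $V_2$ and checks, case by case, the sign of
$$\big[f_G(\psi_i(D(x)))+f_G(D(x))\big]\,\big(P(x)-Q(x)\big), \tag{4.3}$$
where $P(x)$ and $Q(x)$ denote densities.

For the main theorem, this whole step disappears. The single bound $|J_f|\le M_f$ identifies the optimal discriminator (Lemma 4 of [10]), shows that its score is positive, and controls every perturbation. For Framework 1 the saving is smaller: the underlying pointwise inequality is that of [10], with its four cases merged into (4.2).

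**Strength of the bound.** Theorem 3 holds for all perturbations satisfying (4.2), monotone or not. In Theorem 4, the dishonest reports $\psi_i\circ D$ may be replaced by arbitrary functions $\mathcal X\to[0,1]$, chosen with full knowledge of $P$ and $Q$. With $\mathrm{TV}(P,Q)=\frac12\int|2\eta-1|\,d\mu$, the proof for Framework 2 gives
$$(2h-1)\,\mathrm{TV}(P,Q)\ \le\ \frac{V(Q)}{2f_G(1)}\ \le\ \mathrm{TV}(P,Q).$$
An adversary whose only dishonest perturbation is $\theta\mapsto1-\theta$ attains the lower bound. At $h=1/2$ it makes $V$ identically zero, so the honest majority is necessary.

## 5 Extensions: Lipschitz Critics

Section 6 of [10] experiments with real-valued discriminators, or *critics*, using odd losses and a gradient penalty. It gives no robustness theorem for them. The argument of Section 2 supplies one when the penalty is replaced by a Lipschitz constraint.

Let $P$ and $Q$ be distributions on $\mathbb R^d$ with finite first moments. Let $f:\mathbb R\to\mathbb R$ be odd, strictly increasing and Lipschitz, as are the three losses tested there. Define
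$$J(T)=\mathbb E_Pf(T)-\mathbb E_Qf(T),\qquad M=\sup\{J(T): T\text{ is 1-Lipschitz}\}.$$

**Theorem 5.** *Let $D$ be a 1-Lipschitz critic with $J(D)\ge M-\varepsilon$. Suppose the perturbations $\psi_i:\mathbb R\to\mathbb R$ are 1-Lipschitz and the identity has probability $h>1/2$. Then $V=\sum_ip_iJ(\psi_i\circ D)$ satisfies*
$$(2h-1)M-h\varepsilon\ \le\ V\ \le\ M.$$
*Moreover, $0\le M<\infty$, and $M=0$ exactly when $P=Q$.*

The proof is in Appendix A. With optimal critics ($\varepsilon=0$), the data distribution is again the unique minimizer. For $f(t)=t$, Kantorovich–Rubinstein duality [8] identifies $M$ with the Wasserstein distance $W_1(P,Q)$, so the theorem covers the Wasserstein GAN [1].

Some restriction on the perturbations is needed here. Take $f(t)=t$ and $h<1$, with the single dishonest perturbation $\psi(t)=-Kt$. Then $V=(h-K(1-h))J(D)$, so a large $K$ reverses the sign of the objective.

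**Failure of the pointwise argument.** In this setting (4.3) can be negative for every optimal critic. On the real line, take $f(t)=t$, $P=(\delta_1+2\delta_3)/3$ and $Q=(2\delta_0+\delta_2)/3$. Then
$$J(T)=\tfrac23\big(T(1)-T(0)\big)+\tfrac13\big(T(2)-T(1)\big)+\tfrac23\big(T(3)-T(2)\big),$$
so every optimal critic has $D(2)=D(1)+1$. For $\psi\equiv0$, the values of (4.3) at $x=1$ and $x=2$ are $D(1)/3$ and $-D(2)/3$. They sum to $-1/3$, so one of them is negative.

## 6 Conclusion

The main robustness theorem of Xu, Li and Jegelka follows from two facts: the possible scores are symmetric about zero, and the honest discriminator attains the largest. A dishonest report can therefore cancel at most an equal weight of honest feedback. In the zero-sum case this needs no description of the optimal discriminator, which is why it carries over to constrained critics. Like the original theorems, our results concern population objectives and do not address the convergence of training.

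# Supplementary Material

## A Proofs

Theorems 3 and 4 were proved in full in Section 4. Only the extension remains.

### A.1 Proof of Theorem 5

**Theorem 5 (restated).** *In the setting of Section 5, let $D$ and all $\psi_i$ be 1-Lipschitz, with $J(D)\ge M-\varepsilon$ and $h>1/2$. Then $(2h-1)M-h\varepsilon\le V\le M$. Moreover, $0\le M<\infty$, and $M=0$ exactly when $P=Q$.*

*Proof.* Let $X\sim P$ and $Y\sim Q$ be independent. Every 1-Lipschitz $T$ satisfies $|J(T)|\le \mathrm{Lip}(f)\,\mathbb E\|X-Y\|$, so $M$ is finite. Since $-T$ is also 1-Lipschitz and $J(-T)=-J(T)$, we have $|J(T)|\le M$. In particular, $M\ge0$.

Each $\psi_i\circ D$ is 1-Lipschitz, so its score lies in $[-M,M]$. Therefore
$$h(M-\varepsilon)-(1-h)M\ \le\ V\ \le\ M.$$

If $P=Q$, then clearly $M=0$. Conversely, suppose $M=0$, and let $C\subseteq\mathbb R^d$ be nonempty and closed. For $t>0$, the function $T_t(x)=\min\{\mathrm{dist}(x,C),t\}$ is 1-Lipschitz, so $J(T_t)=0$. The functions $f(T_t)/f(t)$ take values in $[0,1]$ and converge pointwise to $1-\mathbf 1_C$ as $t\downarrow0$. Dominated convergence gives $P(C)=Q(C)$. Closed sets determine a Borel probability measure, so $P=Q$. $\blacksquare$
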